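# A Short Proof of the Safety Guarantee for Unconstrained Optimal Merging of Connected and Automated Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers two Connected and Automated Vehicles (CAVs) that approach a merging point at positive speeds, each using the unconstrained optimal control for the same weighted sum of travel time and energy. The leader is assumed to keep its terminal speed past that point. Xiao and Cassandras proved that the follower then satisfies a speed-dependent safety constraint, provided it enters no faster than the leader and after an explicit time gap. We give a short, self-contained proof. Its one lemma shows that the vehicle with the higher terminal speed is the faster one at every position, and the theorem follows from a single chain of inequalities. The constraint is strict when the time weight and the standstill distance are both positive. For a positive weight and zero standstill distance, we identify the only case of equality.

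## I. INTRODUCTION

A CAV approaching a highway merge has to balance travel time against energy while staying a safe distance behind the vehicle ahead. Without the distance constraint, its optimal acceleration is an affine function of time. With it, the solution may contain constrained arcs whose junction times must be computed. It is therefore useful to know from the entry data alone that the unconstrained solution is safe.

For signal-free intersections and a constant safe distance, Malikopoulos, Cassandras and Zhang [4] showed that there is a nonempty region of safe entry data. For merging, with free terminal time and a speed-dependent safe distance, Xiao and Cassandras [1, Theorem 1] gave explicit sufficient conditions on the entry times and speeds. Their work was published in [2], [3], and conditions of this kind are used in [5] together with control barrier functions.

The proof in [1] is preceded by six lemmas. These eliminate the integration constants from five polynomial equations, obtain a quartic relation between the entry and terminal speeds, and differentiate it implicitly. The theorem is then proved in three cases: zero time weight, equal entry speeds, and unequal entry speeds. The last case uses an auxiliary vehicle. We know of no proof by a different route. Our comparisons and numbering refer to [1]; we have not checked the proofs printed in [2], [3].

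In this paper, we prove the theorem without solving for any constant. We measure time backward from the merging point, so that the speed is an explicit increasing function of the terminal speed, and we compare the two vehicles at equal positions. No elimination, implicit differentiation or auxiliary vehicle is needed, and one argument covers all three cases. As in [1], the vehicles share the same weight and have positive speeds, and the leader keeps its terminal speed.

The theorem and the control law are due to [1]. So is the final estimate of the gap by an integral of the leader's speed, which appears there for equal entry speeds. Writing the control in terms of the remaining time is standard (see, e.g., [6, Lemma 1]), as is the use of position as the independent variable. Our contribution is the comparison argument of Lemma 1, which makes that estimate available for all the entry speeds in the theorem.

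Section II states the model and the control law. Section III contains the proof and its application to vehicles in different lanes, and Section IV concludes.

## II. PROBLEM FORMULATION

Two lanes meet at a Merging Point (MP). On each lane, the Control Zone (CZ) is the segment of length $L>0$ that ends at the MP. CAV $k$ enters the CZ at time $t_k^0$ with speed $v_k^0$ and reaches the MP at time $t_k^m>t_k^0$. Its position, speed and acceleration satisfy

$$
\dot x_k=v_k,\qquad \dot v_k=u_k,\qquad x_k(t_k^0)=0,\qquad x_k(t_k^m)=L. \tag{1}
$$

We write $w_k:=v_k(t_k^m)$ for its terminal speed.

**Objective** (Time and energy): For a weight $\beta\ge0$ common to all CAVs, CAV $k$ minimizes

$$
\beta\,(t_k^m-t_k^0)+\int_{t_k^0}^{t_k^m}\tfrac12u_k^2(t)\,dt, \tag{2}
$$

with $t_k^m$ and $w_k$ free.

**Constraint** (Safety): Let $\varphi>0$ be the reaction time and $\delta\ge0$ the standstill distance. If CAV $j$ is immediately ahead of CAV $i$ in its lane, then it is required that

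$$
z_{i,j}(t):=x_j(t)-x_i(t)\ \ge\ \varphi v_i(t)+\delta \tag{3}
$$

for all $t\in[t_i^0,t_i^m]$. If $j$ is in the other lane and crosses the MP just before $i$, then (3) is required only at $t=t_i^m$. This is the *safe merging* constraint.

**Control law.** With no inequality constraint active, the Hamiltonian is $H=\beta+\frac12u_k^2+\lambda^xv_k+\lambda^vu_k$. The standard necessary conditions [7] state that $\lambda^x$ is a constant $a_k$, that $\dot\lambda^v=-a_k$, and that $u_k=-\lambda^v$. Since the terminal speed and time are free, $\lambda^v$ and $H$ vanish at $t_k^m$. Hence

$$
u_k(t)=a_k(t-t_k^m),\qquad \beta+a_kw_k=0. \tag{4}
$$

A CAV satisfying (1) and (4) with its given entry speed is said to be *under unconstrained optimal control*. This is the control specified by equations (15)–(19) of [1].

## III. SAFETY OF THE DECENTRALIZED SOLUTION

### A. Vehicles in the Same Lane

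**Assumption 1:** Each CAV $k$ has $v_k^0>0$ and $w_k>0$.

In [1], this is part of the standing requirement $v_k\ge v_{min}>0$. No other speed or acceleration limit is used below.

By (4), $a_k=-\beta/w_k$. Integrating backward from the MP, the speed of CAV $k$ at time $t_k^m-r$ is

$$
f_k(r):=w_k-\frac{\beta r^2}{2w_k}. \tag{5}
$$

We use (5) to define $f_k(r)$ for all $r\ge0$. It shows that $v_k$ is nondecreasing in the CZ, and strictly increasing if $\beta>0$. In particular, $v_k\ge v_k^0>0$, so CAV $k$ visits each position $x\in[0,L]$ exactly once. Let $V_k(x)$ be its speed there; thus $V_k(0)=v_k^0$.

**Lemma 1:** Let CAVs $k$ and $l$ be under unconstrained optimal control and satisfy Assumption 1. If $w_k\ge w_l$, then $V_k(x)\ge V_l(x)$ for all $x\in[0,L]$. If $w_k>w_l$, the inequality is strict.

*Proof:* By (5), $f_k\ge f_l$ everywhere, strictly if $w_k>w_l$. Let $r_k$ and $r_l$ be the times the two CAVs take to travel from $x$ to the MP, so that

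$$
\int_0^{r_k}f_k(r)\,dr=L-x=\int_0^{r_l}f_l(r)\,dr .
$$

Since $f_k>0$ on $[0,r_k]$ and $f_k\ge f_l$, the left side would exceed the right side if $r_k>r_l$. Hence $r_k\le r_l$. As $f_k$ is nonincreasing,

$$
V_k(x)=f_k(r_k)\ge f_k(r_l)\ge f_l(r_l)=V_l(x),
$$

and the second inequality is strict if $w_k>w_l$. $\blacksquare$

Constraint (3) also involves the leader after it has left the CZ, where we prescribe its motion as in [1] (see Remark 2).

**Assumption 2:** The leader $j$ has $v_j(t)=w_j$ for all $t\in[t_j^m,t_i^m]$.

**Theorem 1** (cf. [1, Theorem 1]): Let CAVs $i$ and $j$ be under unconstrained optimal control and satisfy Assumptions 1–2. Suppose that

$$
v_i^0\le v_j^0,\qquad h:=t_i^0-t_j^0\ \ge\ \varphi+\frac{\delta}{v_i^0}. \tag{6}
$$

Then $z_{i,j}(t)\ge\varphi v_i(t)+\delta$ for all $t\in[t_i^0,t_i^m]$.

If $\beta>0$, equality holds if and only if $t=t_i^m$, $v_i^0=v_j^0$, $h=\varphi$ and $\delta=0$. In particular, the inequality is strict on all of $[t_i^0,t_i^m]$ when $\beta>0$ and $\delta>0$.

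*Proof:* If $w_i>w_j$, Lemma 1 at $x=0$ would give $v_i^0>v_j^0$. Thus $w_i\le w_j$, and Lemma 1 gives $V_i\le V_j$ on $[0,L]$.

Fix $t\in[t_i^0,t_i^m]$, put $x=x_i(t)$, and let $\tau\in[t_j^0,t_j^m]$ be the time at which CAV $j$ is at $x$. Then

$$
t-\tau=h+\int_0^x\Big(\frac1{V_i(y)}-\frac1{V_j(y)}\Big)dy\ \ge\ h>0. \tag{7}
$$

By (5) and Assumption 2, $v_j$ is nondecreasing on $[\tau,t]$. Using (7), $V_j(x)\ge V_i(x)=v_i(t)$, (6), and $v_i(t)\ge v_i^0$, we obtain

$$
\begin{aligned}
z_{i,j}(t)=\int_\tau^t v_j(s)\,ds\ &\ge\ (t-\tau)V_j(x)\ \ge\ h\,v_i(t)\\
&\ge\ \varphi v_i(t)+\delta\,\frac{v_i(t)}{v_i^0}\ \ge\ \varphi v_i(t)+\delta .
\end{aligned} \tag{8}
$$

This proves the first claim.

Now let $\beta>0$. If $t<t_i^m$, then $\tau<t_j^m$, so $v_j$ increases strictly just after $\tau$ and the first inequality in (8) is strict. If $t=t_i^m$, the first inequality is an equality by Assumption 2. By Lemma 1 and (7), the second is an equality exactly when $w_i=w_j$, that is, when $v_i^0=v_j^0$. Since $w_i>v_i^0$, the last two are both equalities exactly when $\delta=0$ and $h=\varphi$. $\blacksquare$

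**Remark 1:** Taking $j=i_p$, the CAV physically preceding $i$, gives Theorem 1 of [1]. There, $\delta$ accounts for the vehicle lengths, and strictness is asserted for $\beta>0$. Theorem 1 confirms this for every $\delta>0$. For $\delta=0$, the value used in the simulations of [1], the stated exception is necessary.

**Numerical Example:** Take $L=400$ m, $\beta=8/3$, $\varphi=h=1.8$ s, $\delta=0$ and $v_i^0=v_j^0=20$ m/s. For both CAVs, (5) is $f(r)=30-2r^2/45$ and the travel time is $15$ s, since $f(15)=20$ and $\int_0^{15}f(r)\,dr=400$. The constraint is strict for $t<t_i^m$, but $z_{i,j}(t_i^m)=54\text{ m}=\varphi v_i(t_i^m)$.

**Remark 2:** In [1], Assumption 2 is stated for entry gaps below a threshold $\zeta$, but the proof there applies it without that restriction. We have stated it as it is used. Some such condition is needed for every entry gap: a leader that stopped less than $\varphi w_i+\delta$ beyond the MP would cause (3) to fail at $t_i^m$.

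**Remark 3:** The proof does not use existence or uniqueness of the trajectory, but both follow from (5). For $\beta=0$, the speed is constant. For $\beta>0$, each terminal speed $w>v_k^0$ determines the travel time $T=\sqrt{2w(w-v_k^0)/\beta}$ and the distance covered, $T(v_k^0+2w)/3$. This distance increases continuously and strictly from $0$ to $\infty$ with $w$, so it equals $L$ for exactly one $w$.

### B. Vehicles in Different Lanes

The proof of Theorem 1 does not use the fact that the CAVs share a lane, only that both travel the distance $L$. It therefore also gives the safe merging result of [1], where $i-1$ denotes the CAV scheduled to cross the MP just before $i$.

**Theorem 2** ([1, Theorem 4]): Let CAVs $i$ and $j=i-1$ be in different lanes, be under unconstrained optimal control, and satisfy Assumptions 1–2 and (6). Then the safe merging constraint holds.

*Proof:* Take $t=t_i^m$ in (8). $\blacksquare$

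## IV. CONCLUSIONS

We have proved the safety theorem of Xiao and Cassandras from one monotonicity property: the speed (5) increases with the terminal speed and does not increase with the remaining time. For CAVs with a common weight and positive speeds, this orders the speeds at every position. Under the entry conditions (6), the time headway therefore never falls below its initial value, which gives the safety constraint as long as the leader keeps its terminal speed. Like the original theorem, the result concerns unconstrained trajectories, so speed and acceleration limits must be checked separately.
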